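# An Equivalence Theorem for Non-commutative Discretize-then-Optimize Algorithms in Elliptic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when a discretize-then-optimize (DO) algorithm with positive nodal quadrature converges for linear-quadratic elliptic control problems on smooth two- and three-dimensional domains. The state equation may be discretized by any local, consistent, $H^2$-stable finite difference scheme on quasi-uniform nodes. No symmetry or adjoint consistency is assumed. Each such scheme determines its own quadrature weights. For first-order rules with weights comparable to $h^d$, DO converges for all smooth data if and only if the control cost asymptotically uses these weights. Control constraints, and state constraints with a Slater point, are included. For schemes that do not average the right-hand side, the criterion is that the weighted column sums of the matrix be $o(h^{-2})$ in mean square. All monotone, locally connected schemes are $H^2$-stable and admit such a rule. Quadrature alone cannot in general give more than first order. However, without inequality constraints, a local regularization of the control cost recovers the full consistency order of every scheme in our class.

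**Keywords:** elliptic optimal control, discretize-then-optimize, adjoint consistency, finite difference method, scattered nodes, quadrature, regularization

## 1. Introduction

A PDE-constrained optimal control problem can be approximated in two ways [1, 2]. The optimize-then-discretize (OD) approach discretizes the continuous optimality system. The discretize-then-optimize (DO) approach discretizes the state equation and the objective, and hands the result to an optimization solver. DO reuses existing codes and accommodates constraints easily. Its weakness is that the adjoint equation is discretized by the transpose of the state scheme, which need not be consistent.

The resulting loss of accuracy is well documented, for example for Runge–Kutta methods [3] and for stabilized and discontinuous Galerkin methods [4, 5]. The usual remedy is to design the scheme so that OD and DO commute [6, 7]. Summation-by-parts operators are built together with a matching quadrature [8], recently also on point clouds [9]. Exact commutativity has been characterized for evolution equations in [10]. These results do not cover general meshfree schemes such as those of [11, 12], whose rows are constructed independently of one another.

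Liu and Wang [13] showed that commutativity is not necessary. For the Poisson equation on a square, they proved that the compact nine-point scheme with the trapezoidal rule is non-commutative and yet fourth-order accurate. They also observed that the more accurate Simpson rule destroys convergence, and that a penalty in the objective restores it numerically. Their examples raise two general questions. What is the necessary and sufficient condition for convergence? Can the expected order always be recovered by changing only the objective?

In this work we answer both questions for local, consistent, $H^2$-stable schemes on quasi-uniform nodes in smooth domains (see Table 1).

- The discrete adjoint equals the true adjoint times a grid function $\rho_h$, up to $O(h)$. The factor $\rho_h$ is independent of the data and costs one transposed solve (Theorem 3.1).
- DO converges for all data exactly when the weights in the control cost approach $\rho_h$. This can be read off from the matrices, or from a single test problem (Theorem 3.2).
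- Without inequality constraints, every scheme of order $k$ has a sparse objective, whose matrices are independent of the data, for which DO has order $k$ (Theorem 4.1).

We also prove the stability hypothesis for all monotone, locally connected schemes and all energy-stable ones (Theorem 2.2).

Several ideas have precedents. Hager [3] rescales Runge–Kutta multipliers by the weights of the method. Bauman [14] normalizes adjoint solutions of nondivergence equations by a fixed positive one. For monotone schemes, $\rho_h$ plays the role of the invariant measure of a balanced random walk [15]. Davydov and Degli Esposti [16] compute quadrature weights from transposed differentiation matrices. Our iterated commutators follow Beals [17], and discrete regularity as a stability notion follows Hackbusch [18]. We know of no earlier convergence criterion or full-order result for DO in this generality.

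Section 2 describes the schemes. Section 3 gives the equivalence theorem and Section 4 the regularization. Examples and conclusions are in Sections 5 and 6, and the proofs are in the appendices.

## 2. Finite difference discretizations of the state equation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected $C^\infty$ domain. Let
$$Az=-\sum a_{ij}\partial_i\partial_jz+b\cdot\nabla z+a_0z$$
be uniformly elliptic, with coefficients in $C^\infty(\overline\Omega)$ and $a_0\ge0$. Write $A^*$ for its formal adjoint, $V=H^2\cap H_0^1$, and $S=A^{-1}:L^2\to V$. The norms of $L^2(\Omega)$ and $H^s(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_s$.

Given $\alpha>0$ and $f,g\in C^\infty(\overline\Omega)$, we consider
$$\min\ \tfrac12\|z-g\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad z=S(u+f),\quad u_a\le u\le u_b,\quad z\le z_b.\tag{2.1}$$
Here $u_a<u_b$ are constants, $z_b\in C(\overline\Omega)$, and any of the three bounds may be absent. If $z_b$ is present, we assume the Slater condition: some control between $u_a$ and $u_b$ gives $z<z_b$ on $\overline\Omega$. Without the state constraint, the unique solution satisfies
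$$A^*p=g-z,\qquad p\in H^4\cap H^1_0,\qquad u=\min\{u_b,\max\{u_a,p/\alpha\}\}.\tag{2.2}$$

Throughout, $h$ is sufficiently small, $c,C,K$ are positive constants independent of $h$, and $\asymp$ denotes a two-sided bound with such constants. Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, and fix $\psi\in C^\infty(\overline\Omega)$ with $\psi\asymp\delta$. We use the higher-order Hardy inequality [19]
$$\|v/\psi\|_{m-1}\le C\|v\|_m,\qquad v\in H^m\cap H_0^1.\tag{2.3}$$

The grid $\Omega_h\subset\Omega$ is *quasi-uniform*: nodes are at least $h/K$ from each other and from $\partial\Omega$, and every point of $\overline\Omega$ is within $Kh$ of a node. Put $(v,w)_h=h^d\sum_{x\in\Omega_h}v(x)w(x)$, with norm $\|\cdot\|_h$, and let $\|\cdot\|_\infty$ be the maximum over the nodes. Continuous functions are identified with their nodal values when needed.

In the notation of [13], the discrete state equation is
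$$F_hz_h=R_h(u_h+f),\tag{2.4}$$
with the boundary condition built into $F_h$. We make three hypotheses.

**(H1) Locality.** $F_h(x,y)=R_h(x,y)=0$ for $|x-y|>Kh$, and $h^2|F_h(x,y)|+|R_h(x,y)|\le K$.

**(H2) Consistency of order $k\ge1$.** For each node $x$ and each $v\in C^{k+2}(\overline\Omega)$ vanishing on $\partial\Omega\cap B(x,Kh)$,
$$|(F_hv-R_hAv)(x)|\le Kh^k\|v\|_{C^{k+2}(\overline\Omega\cap B(x,Kh))}.$$

**(H3) $H^2$-stability.** Every grid function $v$ is the restriction of some $\zeta\in V$ with $\|\zeta\|_2\le K\|F_hv\|_h$.

None of them concerns the transpose. By (H3), $S_h=F_h^{-1}R_h$ exists.

We need three transfer operators. Set $n=2k+2$. First, let $P_hv(x)=h^{-d}\int\kappa((y-x)/h)v(y)\,dy$, where $\kappa\in C_c^\infty(B(0,1/(2K)))$ reproduces polynomials of degree $<n$. Then $\|P_hv\|_h\le C\|v\|$, and
$$\|v-P_hv\|_h\le Ch^m\|v\|_m\ \ (2\le m\le n),\qquad\|v-P_hv\|_\infty\le Ch^m\|v\|_{W^{m,\infty}}\ \ (1\le m\le n).\tag{2.5}$$

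Second, for large $C$ the nodes in $B(x,Ch)$ are uniformly norming for polynomials of degree $<n$ [20, Ch. 3]. Fit such a polynomial to $v$ by least squares, matching $v(x)$ exactly. Glue these polynomials by a smooth partition of unity $\{\eta_x\}$ at scale $h$, where $\eta_x$ vanishes at the nodes other than $x$. This gives an interpolant $E_hv\in C^\infty(\overline\Omega)$.

Third, let $I_hv=E_hv-\eta(\delta/h)\,(E_hv)\circ\Pi$. Here $\Pi$ is the nearest-point projection onto $\partial\Omega$, and $\eta$ is smooth with $\eta(0)=1$ and $\eta=0$ on $[1/(2K),\infty)$. Then $I_hv\in V$ also interpolates $v$.

For $X\in\{E_h,I_h\}$ and $j\le m\le n$, Taylor's formula gives
$$|D^jXv(y)|\le Ch^{-j}\max_{|x-y|\le Ch}|v(x)|,\qquad|D^j(Xv-v)(y)|\le Ch^{m-j}\|v\|_{C^m(\overline\Omega\cap B(y,Ch))}.\tag{2.6}$$
For $I_h$, the second bound requires $v=0$ on $\partial\Omega\cap B(y,Ch)$. The Bramble–Hilbert lemma also gives $\|E_hv-v\|_j\le Ch^{n-j}\|v\|_n$.

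Our main tool is the operator
$$T_h=AI_hS_h.$$
It maps a discrete control to the continuous control that produces the interpolated state. The next lemma says that $T_h$ is almost local, although it contains $F_h^{-1}$. Write $\operatorname{ad}_jT=x_jT-Tx_j$ and $\operatorname{ad}^\beta=\prod_j\operatorname{ad}_j^{\beta_j}$.

**Lemma 2.1.** *Assume (H1)–(H3). For integers $s\ge0$ and multi-indices $\beta$ with $s+|\beta|\le k$,*
$$\|(\operatorname{ad}^\beta T_h)v\|\le Ch^{|\beta|}\|v\|_h,\qquad\|\operatorname{ad}^\beta(T_hP_h-\mathrm{Id})v\|\le Ch^{s+|\beta|}\|v\|_s.$$

*Proof.* See Appendix A. ∎

Since $I_hS_h=ST_h$, the case $\beta=0$ and (2.5) give
$$\|I_hS_hv\|_2\le C\|v\|_h,\qquad\|I_hS_hv-Sv\|_2\le Ch^m\|v\|_{W^{m,\infty}}\quad(1\le m\le k).\tag{2.7}$$

We next show that (H3) holds widely. Call $F_h$ *monotone* if its off-diagonal entries are nonpositive and its row sums are nonnegative. Call it *locally connected* if any nodes $x,y$ are joined by a chain $x=x_0,\dots,x_m=y$ with $m\le K|x-y|/h$ and $F_h(x_i,x_{i+1})\le-h^{-2}/K$. Put
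$$|v|_{1,h}^2=h^{d-2}\sum_{|x-y|\le3Kh}(v(x)-v(y))^2.$$

**Theorem 2.2.** *Let $R_h=\mathrm{Id}$, and assume (H1) and (H2) with $k=1$.*

1. *Suppose that $(H_hv,F_hv)_h\ge c|v|_{1,h}^2-C\|v\|_h^2$ for all $v$, where $H_h$ is symmetric with spectrum in $[c,C]$. Then (H3) holds.*
2. *If $F_h$ is monotone and locally connected, then (H3) holds. Moreover, $F_h^{-T}w_h\asymp\delta$ whenever $w_h\asymp1$.*
3. *If (H3) holds, then for any $k$ any set of rows can be replaced by rows of consistency order $k$, so that (H1) and (H3) persist with a larger $K$.*

*Proof.* See Appendix B. ∎

## 3. Discretize-then-Optimize algorithms with quadrature rules

A *rule* is a family of grid functions $q_h\asymp1$ that is first-order accurate for integrands vanishing on the boundary:
$$|(q_h\psi,P_hv)_h-(\psi,v)|\le Ch\|v\|_1,\qquad v\in H^1.\tag{3.1}$$
The quadrature weights are $h^dq_h$. By the Poincaré inequality on cells of size $O(h)$, Voronoi volumes give a rule. So do the trapezoidal and Simpson patterns on a Cartesian grid.

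Given rules $w_h$ and $q_h$, the DO algorithm is
$$\text{(DO)}\qquad\begin{cases}\min\ \tfrac12(w_h,(z_h-g)^2)_h+\tfrac\alpha2(q_h,u_h^2)_h\\[2pt] \text{subject to (2.4)},\quad u_a\le u_h\le u_b,\quad z_h\le z_b.\end{cases}$$
Its reduced objective $j_h$ has the gradient
$$j_h'(v)=\alpha q_hv+S_h^T\big(w_h(S_h(v+f)-g)\big).\tag{3.2}$$
Thus $S_h^T(w_hA^*p)$ takes the place of the adjoint state $p$. Define the *intrinsic weights* of the scheme by
$$\rho_h=\psi^{-1}\,S_h^T(w_hA^*\psi).$$

**Theorem 3.1.** *Assume (H1)–(H3), and let $w_h$ be a rule. Then*
$$\|S_h^T(w_hA^*p)-\rho_hp\|_h\le Ch\|p\|_4\qquad\text{for all }p\in H^4\cap H_0^1.$$
*Moreover, $\|\psi\rho_h\|_h\le C$ and $\rho_h$ satisfies (3.1). If $\rho_h'$ arises from other choices of $w_h$ and $\psi$, then $\|\psi(\rho_h-\rho_h')\|_h\le Ch$.*

*Proof.* See Appendix C. ∎

The *test problem* is (2.1) without inequality constraints, with any fixed $\alpha$ and with $f=-\psi$, $g=\alpha A^*\psi$. Its solution is $u=\psi$, $z=0$. Put
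$$\varepsilon_h=\|\psi(q_h-\rho_h)\|_h.$$

**Theorem 3.2 (equivalence theorem).** *Assume (H1)–(H3), and let $w_h,q_h$ be rules. The following statements, as $h\to0$, are equivalent.*

**(a)** *$\varepsilon_h\to0$.*

**(b)** *For every problem (2.1), (DO) is solvable for small $h$, and $\|u_h-P_hu\|_h+\|z_h-z\|_\infty\to0$.*

**(c)** *For the test problem, $\|z_h\|_h\to0$.*

**(d)** *There are grid functions $\mu_h$ with $\|\mu_h\|_h\le C$ and $\|h^2F_h^T\mu_h\|_h+\|R_h^T\mu_h-q_h\psi\|_h\to0$.*

*When $R_h=\mathrm{Id}$, they are also equivalent to*
$$\|h^2F_h^Tq_h\|_h\to0.\tag{3.3}$$
*Whether or not they hold, every problem without the state constraint satisfies*
$$\|u_h-u\|_h+\|z_h-z\|_\infty\le C(\varepsilon_h+h),\tag{3.4}$$
*and the test problem satisfies $\|u_h-u\|_h\asymp\varepsilon_h$.*

*Proof.* See Appendix D. ∎

We call $q_h$ *compatible* if these conditions hold. By (a), any two compatible rules differ by $o(1)$ in $\|\cdot\|_h$. Neither the rule in the tracking term nor any accuracy of $q_h$ beyond (3.1) affects convergence. Condition (3.3) is far weaker than adjoint consistency, which would require $F_h^Tq_h=O(1)$ in the interior instead of $o(h^{-2})$. By (c), an incompatible rule corrupts the states as well as the controls.

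We do not claim that every scheme has a compatible rule, because $\rho_h$ is not shown to be positive in general. Monotone schemes do have one.

**Corollary 3.3.** *Let the scheme be as in Theorem 2.2(2), let $w_h$ be a rule, and take $\psi\in V$ with $A^*\psi=1$. Then $q_h=\rho_h$ is a compatible rule. Without the state constraint, the errors in (3.4) are $O(h)$.*

*Proof.* Hopf's lemma gives $\psi\asymp\delta$. Hence $\rho_h=F_h^{-T}w_h/\psi\asymp1$ by Theorem 2.2(2), and $\rho_h$ satisfies (3.1) by Theorem 3.1. Finally, $\varepsilon_h=0$. ∎

An incompatible rule makes the control too cheap, in the following sense.

**Theorem 3.4.** *In the setting of Theorem 3.2, suppose there are no inequality constraints. Suppose also that, for some $\theta\in L^\infty(\Omega)$,*
$$(\rho_h^2/q_h,\psi^2\varphi)_h\to\int\theta\psi^2\varphi\qquad\text{for all }\varphi\in C(\overline\Omega).$$
*Then $\theta\ge1$, and $\theta=1$ a.e. exactly when $q_h$ is compatible. The states $z_h$ converge uniformly to the optimal state for the control cost $\frac\alpha2\int u^2/\theta$.*

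*Proof.* See Appendix D. ∎

## 4. Regularized Discretize-then-Optimize algorithms of full order

Example 2 below gives a second-order scheme for which no rule yields more than first order. We therefore follow the proposal of [13] to change the objective and keep the scheme. With $U=E_hu_h$, consider
$$\text{(DO-Reg)}\qquad\begin{cases}\min\ \tfrac12\|I_hz_h-g\|^2+\tfrac\alpha2\Big(\|U\|^2+2h^kD_h(U,U)+h^{2k}\|U\|_{2k+2}^2\Big)\\[2pt] \text{subject to (2.4)},\end{cases}$$
where
$$D_h(U,W)=\sum_{|\beta|<k,\ |\gamma|=k}\ \int_\Omega\chi_{\beta\gamma,h}\,\partial^\beta U\,\partial^\gamma W.\tag{4.1}$$
Both terms of the objective couple only nodes at distance $O(h)$.

**Theorem 4.1.** *Assume (H1)–(H3) with order $k$. There are coefficients $\chi_{\beta\gamma,h}$, bounded in $H_0^{|\beta|}(\Omega)$ and independent of $\alpha,f,g$, with the following properties.*

1. *The control form in parentheses is at least $c\|u_h\|_h^2$. On the nodal values of a smooth function $v$, it equals $\|v\|^2+O(h^k)$.*
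2. *For every problem (2.1) without inequality constraints, the solution of (DO-Reg) satisfies*
$$\|u_h-u\|_h+\|z_h-z\|_\infty\le Ch^k.$$

*Proof.* See Appendix E. ∎

**Remark 4.2.** The term $D_h$ cancels the adjoint inconsistency, and the last term keeps the form positive. The coefficients come from $\binom{k+d-1}{d}$ solves with $F_h^T$ and finitely many continuous divergence equations. The theorem is an existence result, and we make no claim about cost or conditioning.

**Table 1.** Convergence of DO algorithms. The orders exclude the state constraint, and the last row excludes all inequality constraints.

| Scheme | Control cost | Converges for all data | Order | Proof |
|---|---|---|---|---|
| (H1)–(H3) | incompatible rule | no | – | Thm 3.2 |
| (H1)–(H3) | compatible rule | yes | $O(\varepsilon_h+h)$ | Thm 3.2 |
| as in Thm 2.2(2) | $\rho_h$ | yes | $O(h)$ | Cor. 3.3 |
| (H1)–(H3), order $k$ | regularized | yes | $O(h^k)$ | Thm 4.1 |

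## 5. Examples

Let $d=2$, $A=-\Delta$, and $\Omega_h=\{x\in h\mathbb Z^2\cap\Omega:\delta(x)\ge h\}$. Near the boundary, $v=\delta W$ gives $-\Delta v=-2\nabla\delta\cdot\nabla W-W\Delta\delta+O(h)$. So at nodes with $\delta(x)<3h$ we may use the first-order rows
$$F_hv(x)=-\sum_{|y-x|\le Ch}\lambda_y\big(W(y)-W(x)\big)-W(x)\Delta\delta(x),\qquad\sum_y\lambda_y(y-x)=2\nabla\delta(x).$$
Choose all $\lambda_y\asymp1/h$, with a small constant unless $\delta(y)\ge2\delta(x)$. These rows are monotone. With the five-point stencil at the other nodes, they give a scheme to which Theorem 2.2(2) applies.

**Example 1 (constant stencils).** Take any scheme satisfying (H1)–(H3) that uses the five-point or the compact nine-point stencils outside a boundary strip of width $O(h)$. Condition (d) holds with $q_h=1$ and $\mu_h=\psi$. So the trapezoidal rule is compatible, and by uniqueness Simpson's rule is not. This agrees with the findings of [13] on the square. For Simpson's rule, $\theta$ is the mean of $1/q_h$, which is $81/64$.

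In the next two examples we modify the five-point scheme inside a fixed disc $\mathcal B\Subset\Omega$. At the nodes of $hZ\cap\mathcal B$, where $Z\subset\mathbb Z^2$, the horizontal second difference uses the step $2h$. The schemes remain monotone and locally connected, and they are of second order away from the boundary.

**Example 2 (quadrature gives only first order).** Let $Z=3\mathbb Z\times\mathbb Z$. At nodes of $hZ$ well inside $\mathcal B$, the column sums of $h^2F_h$ equal $-3/2$. By (3.3), the trapezoidal rule now fails.

Take any rules $w_h,q_h$, and let $\eta\in C_c^\infty(\Omega)$ equal $1$ on $\mathcal B$. Consider the two unconstrained problems with $f=-u$ and $g=-\alpha\Delta u$, whose optimal controls are $u=\eta$ and $u=x_1\eta$. Let $e_h$ be the larger of the two errors $\|u_h-u\|_h$. By (3.2), $\|F_h^T(q_hu_h)\|_h\le C$, so $\|F_h^T(q_hu)\|_h\le C+Ch^{-2}e_h$ in both cases.

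At a node $y$ well inside $\mathcal B$ with $y_1/h\equiv1\pmod3$,
$$F_h^T(q_hx_1\eta)(y)-y_1F_h^T(q_h\eta)(y)=-\frac{q_h(y_1+h,y_2)}h-\frac{q_h(y_1+2h,y_2)}{2h}\le-\frac ch.$$
These nodes have positive density, so $e_h\ge ch$. Corollary 3.3 is therefore sharp. The lower bound persists if Theorem 2.2(3) is used to make the boundary rows second-order accurate. For that scheme, (DO-Reg) has error $O(h^2)$.

**Example 3 (no local formula gives compatible weights).** Suppose that, away from the boundary, $q_h(x)>0$ is a fixed function of the entries $h^2F_h(x+ih,x+jh)$ with $|i|,|j|\le r$. Take $Z=(N\mathbb Z)^2$ with $N>10(r+2)$. Well inside $\mathcal B$, $q_h$ is a fixed periodic pattern $q$, equal to a constant $q_\infty$ at lattice distance greater than $r$ from $Z$.

Condition (3.3) would force the weighted column sums of this pattern to vanish exactly. Let $\phi$ be the finitely supported part of $q-q_\infty$ around $0$. With $s_j=2-2\cos\xi_j$, its Fourier transform would satisfy
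$$(s_1+s_2)\,\hat\phi(\xi)=q(0)\,s_1^2/4.$$
Both sides are entire, and the identity fails at a complex $\xi$ with $s_1=1$, $s_2=-1$. Every such formula therefore fails for some monotone scheme.

## 6. Conclusions

For local, consistent, $H^2$-stable schemes, the convergence of DO with a quadrature rule depends on a single grid function determined by the scheme. The control cost must be integrated with these weights, and no further adjoint consistency is needed. Without inequality constraints, a local regularization recovers the full consistency order.

Our analysis uses smooth domains and quasi-uniform nodes, and its constants depend on $A$. It does not cover corners, graded grids or the convection-dominated limit. It also does not analyze the particular $H^1$-regularized Simpson schemes of [13].

## Appendix A. Proof of Lemma 2.1: the commutator estimates

For $v\in H^2(\Omega)$, define the defects
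$$\tau v=F_hv-R_hP_hAv,\qquad\sigma v=A(I_hv-v).$$
In this appendix, $\|\cdot\|$ also denotes $\|\cdot\|_h$ for grid functions.

**Step 1: the defects.** We show, without using (H3), that for $X\in\{\tau,\sigma\}$ and $s+|\beta|\le k$,
$$\|(\operatorname{ad}^\beta X)\zeta\|\le Ch^{s+|\beta|}\|\zeta\|_{s+2},\qquad\zeta\in H^{s+2}\cap H_0^1.\tag{A.1}$$

Fix a node $x$. Let $\|\cdot\|_x$ be the norm restricted to $B(x,2Kh)$. For a large fixed $C_0$, put $B_x=B(x,C_0h)$ and $N_x(v)=\sum_{j\le2}h^{j-2}\|v\|_{H^j(\Omega\cap B_x)}$. By (H1), (H2), (2.5), (2.6) and the scaled Sobolev inequality,
$$\|Xv\|_x\le CN_x(v),\qquad\|Xv\|_x\le Ch^{k+d/2}\|v\|_{C^n}\ \text{ if }v=0\text{ on }\partial\Omega\cap B_x.\tag{A.2}$$

Let $M_x=\|\zeta\|_{H^{s+2}(\Omega\cap B(x,Ch))}$. There is $\pi\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega\cap B_x$, with
$$N_x(\zeta-\pi)\le Ch^sM_x,\qquad\|\pi\|_{C^n}\le Ch^{-d/2}M_x.\tag{A.3}$$
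If $B_x\subset\Omega$, take the polynomial of degree $s+1$ whose derivatives of order at most $s+1$ have the same means on $B_x$ as those of $\zeta$.

Otherwise, flatten the boundary and take the corresponding polynomial $\pi_0(y',y_d)$ on a half-ball of radius $Ch$. Since $\zeta$ vanishes on the flat face, $|\pi_0(y',0)|\le Ch^{s+2-d/2}M_x$ there. The coefficients of degree $j$ of $\pi_0(y',0)$ are thus $O(h^{s+2-j-d/2}M_x)$. Hence $\pi_0(y)-\pi_0(y',0)$, multiplied by a cutoff of fixed size and transformed back, satisfies (A.3).

The operator $\operatorname{ad}^\beta X$ is a fixed linear combination of the operators $(\cdot-x)^{\beta-\gamma}X(\cdot-x)^\gamma$, $\gamma\le\beta$. Apply the first bound of (A.2) to $(\cdot-x)^\gamma(\zeta-\pi)$ and the second to $(\cdot-x)^\gamma\pi$. This gives
$$\|(\operatorname{ad}^\beta X)\zeta\|_x\le C(h^{s+|\beta|}+h^k)M_x.$$
Squaring and summing over $x$ proves (A.1).

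**Step 2: composition with $S$.** We have $\operatorname{ad}_jS=-S(\operatorname{ad}_jA)S$, and each commutator lowers the order of a differential operator by one. By elliptic regularity and induction, $\operatorname{ad}^\gamma S$ maps $H^s$ boundedly into $H^{s+2+|\gamma|}\cap H_0^1$. The Leibniz rule and (A.1) give
$$\|\operatorname{ad}^\beta(XS)v\|\le Ch^{s+|\beta|}\|v\|_s,\qquad s+|\beta|\le k.\tag{A.4}$$

**Step 3: inversion.** Put $G=AI_hF_h^{-1}$ and $Y=F_hS=R_hP_h+\tau S$. If $\zeta$ extends $F_h^{-1}v$ as in (H3), then $Gv=A\zeta+\sigma\zeta$. So $\|G\|\le C$. By locality and (A.4), $\|\operatorname{ad}^\beta Y\|\le Ch^{|\beta|}$ for $|\beta|\le k$. Since $I_h$ interpolates and maps into $V$,
$$YG=\mathrm{Id},\qquad GY=\mathrm{Id}+\sigma S.$$
Apply $\operatorname{ad}^\beta$, $\beta\ne0$, to the second identity and multiply on the right by $G$:
$$\operatorname{ad}^\beta G=\Big(\operatorname{ad}^\beta(\sigma S)-\sum_{\gamma\le\beta,\ \gamma\ne\beta}\binom\beta\gamma\operatorname{ad}^\gamma G\ \operatorname{ad}^{\beta-\gamma}Y\Big)G.$$
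By induction, $\|\operatorname{ad}^\beta G\|\le Ch^{|\beta|}$ for $|\beta|\le k$. The lemma now follows from the Leibniz rule, (A.4), and the identities
$$T_h=GR_h,\qquad T_hP_h-\mathrm{Id}=\sigma S-G\tau S.\qquad∎$$

## Appendix B. Proof of Theorem 2.2: the $H^2$-stability

In each part, $\ell=Lh$ with a large constant $L$. Until $L$ is fixed, constants do not depend on it.

**Part 1.** The argument resembles a two-grid iteration. Let $\lambda=\ell^{-2}$. For small $h$,
$$(H_hv,(F_h+\lambda)v)_h\ge c|v|_{1,h}^2+c\lambda\|v\|_h^2.$$
Given a grid function $r$, the solution of $(F_h+\lambda)v=r$ therefore satisfies $\lambda\|v\|_h+\lambda^{1/2}|v|_{1,h}\le C\|r\|_h$.

Nodes at distance $O(h)$ are joined by boundedly many steps of length at most $3Kh$, and $E_h$ and $P_h$ preserve constants. So (2.6) gives
$$\|\nabla E_hv\|+h^{-1}\|P_hE_hv-v\|_h\le C|v|_{1,h}.$$
Put $\zeta=I_hv+\lambda SE_hv\in V$. Then $\|\zeta\|_2\le CL^2\|r\|_h$, and
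$$F_h\zeta-r=\lambda(P_hE_hv-v)+\lambda\tau SE_hv.$$
By (A.4) with $s=1$, the right side has norm at most $Ch\lambda^{1/2}\|r\|_h=CL^{-1}\|r\|_h$.

Fix $L$ with $C/L\le1/2$, and repeat the construction on the residual. The resulting geometric series gives $\zeta\in V$ with $F_h\zeta=r$ and $\|\zeta\|_2\le C\|r\|_h$. Thus $F_h$ is onto, hence invertible, and (H3) holds.

**Part 2.** The positive function $S1$ satisfies $F_hS1\ge1-Ch>0$. So $F_h$ is a nonsingular M-matrix and $F_h^{-1}\ge0$. Define
$$\nu_0=h^{-2}\mathbf 1_{\{\delta\le Kh\}},\qquad\nu_1=w_h,\qquad m_j=F_h^{-T}\nu_j\ge0.$$
We claim that
$$m_j\asymp\delta^j,\qquad j=0,1.\tag{B.1}$$

*Step 1: smoothed Green functions.* Fix $\phi\in C_c^\infty(B(0,2))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,1)$. For $y\in\overline\Omega$, put
$$\phi_y=\ell^{-d}\phi((\cdot-y)/\ell),\qquad\Gamma=S\phi_y\ge0,\qquad r(x)=\ell+|x-y|,\qquad\delta_\ell=\delta+\ell.$$
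Then
$$|D\Gamma|\le Cr^{1-d},\qquad|D^2\Gamma|\le Cr^{-d},\qquad\sum_{i\le3}|D^i\Gamma(x)|\le Cr^{-d-1}\min\Big\{1,\frac{\delta_\ell(y)}{\delta_\ell(x)}\Big\}.\tag{B.2}$$

To see this, recall the Green function bounds $|D_x^iD_\xi^j\mathcal G(x,\xi)|\le C|x-\xi|^{2-d-i-j}$, with a logarithmic factor only if $d=2$ and $i=j=0$ [21]. They give the first estimate everywhere, and the second for $|x-y|\ge4\ell$. Since $\mathcal G(x,\cdot)$ vanishes on $\partial\Omega$, they also give
$$|D_x^i\mathcal G|\le C|x-\xi|^{-d-1}\min\{1,\delta(\xi)/|x-\xi|\},\qquad i\le3.$$
Together with $\delta_\ell(x)\le\delta_\ell(y)+r(x)$, this proves the third estimate for $|x-y|\ge4\ell$. For $|x-y|<4\ell$ we have $\delta_\ell(x)\asymp\delta_\ell(y)$, and the Gagliardo–Nirenberg inequality gives
$$\|\Gamma\|_{C^i}\le C\|\Gamma\|_i^{1-d/4}\|\Gamma\|_{i+2}^{d/4}\le C\ell^{2-d-i},\qquad i=2,3.$$

*Step 2: for large $L$, $(\nu_j,\Gamma)_h\asymp\delta_\ell(y)^j$.* Let $\psi_1\in V$ solve $A^*\psi_1=1$, so that $\psi_1\asymp\delta$. Since $\Gamma\ge0$, the sum $(\nu_1,\Gamma)_h$ is comparable to the Voronoi sum of $\Gamma$. By (B.2), that sum equals $\int\Gamma+O(h)$. Also $\int\Gamma=\int\psi_1\phi_y\asymp\delta_\ell(y)\ge Lh$. This settles $j=1$.

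For $j=0$, we have $(\nu_0,\Gamma)_h\asymp h^{d-1}\sum_{\delta(x)\le Kh}\Gamma(x)/\delta(x)$. For $\xi\in\partial\Omega\cap B(x,2Kh)$,
$$\Gamma(x)/\delta(x)=|\partial_n\Gamma(\xi)|+O(hr(\xi)^{-d}).$$
These boundary patches have area $\asymp h^{d-1}$ and cover $\partial\Omega$ with bounded overlap. The error terms add up to $O(h/\ell)=O(1/L)$. Finally, Green's formula gives $\int_{\partial\Omega}|\partial_n\Gamma|\asymp\int\psi_0\phi_y\asymp1$. Here $\psi_0$ solves $A^*\psi_0=0$ with boundary value $1$. It is positive on $\overline\Omega$ by the positivity of $S$ and the strong maximum principle.

*Step 3: local averages.* We have $(m_j,F_h\Gamma)_h=(\nu_j,\Gamma)_h$. Let $N=\sup_y(m_j,\phi_y)_h/\delta_\ell(y)^j$, which is finite. By (H2) and (B.2),
$$|(m_j,\phi_y)_h-(\nu_j,\Gamma)_h|\le Ch\,\delta_\ell(y)^j\,(m_j,r^{-d-1}\delta_\ell^{-j})_h\le Ch\,\delta_\ell(y)^jN\int_\Omega r^{-d-1}\le\frac{CN}L\,\delta_\ell(y)^j.$$
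For the middle inequality, cover $\Omega$ with bounded overlap by balls of radius $\ell$. On each ball, $r$ and $\delta_\ell$ vary by bounded factors. Now fix $L$ large. Step 2 gives first $N\le C$, and then $(m_j,\phi_y)_h\asymp\delta_\ell(y)^j$.

*Step 4: pointwise bounds.* From $F_h^Tm_j\ge0$ we get $m_j(y)\ge K^{-2}m_j(x)$ whenever $F_h(x,y)\le-h^{-2}/K$. By local connectedness, the values of $m_j$ at nodes within distance $2\ell$ are comparable. So $m_j(y)\asymp(m_j,\phi_y)_h$ at each node. Since $\delta_\ell\asymp\delta$ on $\Omega_h$, (B.1) follows.

*Step 5: energy.* For every grid function $v$,
$$2v(x)F_hv(x)=F_h(v^2)(x)+v(x)^2F_h1(x)+\sum_{y\ne x}|F_h(x,y)|(v(x)-v(y))^2.$$
Multiply by $m_0\asymp1$ and sum over $x$. The first two terms on the right contribute nonnegative amounts, since $F_h^Tm_0\ge0$ and $F_h1\ge0$. Local connectedness then gives $(m_0v,F_hv)_h\ge c|v|_{1,h}^2$, and Part 1 applies.

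**Part 3.** We use defect correction. A maximal $\ell$-separated subset of $\{x\in\Omega_h:\delta(x)\ge\ell\}$ is a quasi-uniform grid at scale $\ell$, with a constant independent of $L$. Build $I_\ell$ on it, and choose $I_\ell$ and $P_h$ with $n=2k+2$. Splitting $\zeta$ locally as in (A.3) with $s=0$ and using (2.6) gives $\|I_\ell\zeta\|_3\le C\ell^{-1}\|\zeta\|_2$ for $\zeta\in V$.

Replace the chosen rows of $F_h$ by those of $F_h-\tau I_\ell$. By (A.1) with $s=1$ and by (H3), $\|\tau I_\ell v\|_h\le CL^{-1}\|F_hv\|_h$. So (H3) persists for large fixed $L$. The new rows are local. For $v$ as in (H2), (2.5) and (2.6) show that they give
$$F_h(v-I_\ell v)+P_hAI_\ell v=Av+O(h^k).\qquad∎$$

## Appendix C. Proof of Theorem 3.1: the factorization of the discrete adjoint

We begin with a Taylor formula for commutators. Let $T$ be a bounded operator between any of the spaces $L^2(\Omega)$ and $\ell^2(\Omega_h)$, with norms $\|\cdot\|$. For $m\ge1$ and $\varphi\in H^{m+2}$,
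$$\Big\|\varphi\,Tv-\sum_{|\beta|<m}\frac1{\beta!}(\operatorname{ad}^\beta T)(v\,\partial^\beta\varphi)\Big\|\le C\|\varphi\|_{m+2}\max_{|\beta|=m}\|\operatorname{ad}^\beta T\|\,\|v\|.\tag{C.1}$$
Indeed, $T_\xi=e^{i\xi\cdot x}Te^{-i\xi\cdot x}$ satisfies $\partial_\xi^\beta T_\xi=i^{|\beta|}e^{i\xi\cdot x}(\operatorname{ad}^\beta T)e^{-i\xi\cdot x}$. Expand $T_\xi$ at $\xi=0$ and apply it to $e^{i\xi\cdot x}v$. This gives (C.1) for $\varphi=e^{i\xi\cdot x}$, with $|\xi|^m$ in place of $\|\varphi\|_{m+2}$. For general $\varphi$, extend it to $\mathbb R^d$ and integrate against $\hat\varphi$. Since $d\le3$, we have $\int|\xi|^m|\hat\varphi|\le C\|\varphi\|_{m+2}$.

Next, every rule $q_h$ satisfies
$$\Big|(q_h,\zeta)_h-\int\zeta\Big|\le Ch\|\zeta\|_2\quad(\zeta\in V),\qquad(q_h,\varphi)_h\to\int\varphi\quad(\varphi\in C(\overline\Omega)).\tag{C.2}$$
For the first statement, put $v=\zeta/\psi$ in (3.1), and use (2.3) and $\|\zeta-\psi P_hv\|_h\le\|\zeta-P_h\zeta\|_h+Ch\|v\|$. The second follows by approximation, because $q_h$ is bounded.

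Now let $v$ be a grid function. By (2.7), the product $(A^*p)\,I_hS_hv$ lies in $V$ and has norm at most $C\|p\|_4\|v\|_h$. So (C.2) for $w_h$ and Green's formula give
$$(S_h^T(w_hA^*p),v)_h=(p,T_hv)+O(h\|p\|_4\|v\|_h).\tag{C.3}$$
In particular,
$$(\rho_h\psi,v)_h=(\psi,T_hv)+O(h\|v\|_h).\tag{C.4}$$

Write $p=\varphi\psi$, where $\|\varphi\|_3\le C\|p\|_4$ by (2.3). Lemma 2.1, (C.1) with $m=1$, and (C.4) give
$$(p,T_hv)=(\psi,T_h(\varphi v))+O(h\|p\|_4\|v\|_h)=(\rho_hp,v)_h+O(h\|p\|_4\|v\|_h).$$
With (C.3), this proves the main estimate.

The bound on $\psi\rho_h$ follows from (C.4). So does (3.1) for $\rho_h$, because $\|T_hP_hv-v\|\le Ch\|v\|_1$. Finally, the last display holds for any choice of $w_h$ and $\psi$, and its left side depends on neither. Taking $p$ to be the original $\psi$ gives $\|\psi(\rho_h-\rho_h')\|_h\le Ch$. ∎

## Appendix D. Proofs of Theorems 3.2 and 3.4: the equivalence and the limit problem

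The Hessian $\alpha q_h+S_h^Tw_hS_h$ of $j_h$ has spectrum in $[c,C]$.

**The estimate (3.4).** By (2.2), $u$ is Lipschitz and $|p|\le C\psi$. From (3.2), (2.7) and Theorem 3.1,
$$j_h'(u)=q_h(\alpha u-p)+(q_h-\rho_h)p+O(h)\qquad\text{in }\|\cdot\|_h.$$
Put $e=u_h-u$. By (2.2), $(\alpha u-p)e\ge0$ at every node. By discrete optimality, $(j_h'(u_h),e)_h\le0$. Hence
$$c\|e\|_h^2\le-(j_h'(u),e)_h\le C(\varepsilon_h+h)\|e\|_h.$$
The state estimate follows from (2.7) and $H^2\subset C(\overline\Omega)$.

**The test problem.** With $e=u_h-\psi$ we have $z_h=S_he$, and the optimality condition reads exactly
$$\alpha q_he+S_h^T(w_hz_h)=\alpha(\rho_h-q_h)\psi.\tag{D.1}$$
Thus $\|e\|_h\asymp\varepsilon_h$.

**(a) ⇒ (b).** Let $j$ be the continuous reduced objective. By the Slater condition, $u$ is an $L^2$ limit of Lipschitz controls $v$ that satisfy the control bounds and satisfy the state constraint strictly. By (2.7) and (C.2), each such $v$ is feasible for (DO) for small $h$, and $j_h(v)\to j(v)$. So $u_h$ exists, $\|u_h\|_h\le C$, and $\limsup j_h(u_h)\le j(u)$.

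For continuous $\varphi$,
$$|(q_hu_h,\varphi)_h|^2\le(q_h,u_h^2)_h\,(q_h,\varphi^2)_h.$$
By (C.2), every sequence $h\to0$ therefore has a subsequence along which $(q_hu_h,\varphi)_h\to(\tilde u,\varphi)$ for all such $\varphi$. The limit satisfies $\tilde u\in L^2$, $\|\tilde u\|^2\le\liminf(q_h,u_h^2)_h$, and $u_a\le\tilde u\le u_b$.

By (2.7), we may also assume that $I_hS_hu_h$ converges uniformly to some $\zeta\in V$. For smooth $p\in V$, Theorem 3.1 and (a) give
$$(A^*p,\zeta)=\lim(w_hA^*p,S_hu_h)_h=\lim(\rho_hp,u_h)_h=\lim(q_hp,u_h)_h=(p,\tilde u).$$
Thus $\zeta=S\tilde u$, and $z_h\to S(\tilde u+f)$ uniformly. So $\tilde u$ is feasible and $j(\tilde u)\le\liminf j_h(u_h)\le j(u)$. It follows that $\tilde u=u$, that the whole family converges, and that $(q_h,u_h^2)_h\to\|u\|^2$.

Consequently $(q_h,(u_h-v)^2)_h\to\|u-v\|^2$ for every smooth $v$. By (2.5), $\limsup\|u_h-P_hu\|_h\le C\|u-v\|$, and the right side can be made arbitrarily small.

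**(b) ⇒ (c)** is immediate.

**(c) ⇒ (a).** Pair (D.1) with $\rho_h\psi/q_h$, which is bounded in $\|\cdot\|_h$. Since $(e,\rho_h\psi)_h=(z_h,w_hA^*\psi)_h$, the left side is $O(\|z_h\|_h)$. The right side is
$$\alpha\big((\rho_h-q_h)^2/q_h,\psi^2\big)_h+\alpha(\rho_h-q_h,\psi^2)_h.$$
The last term is $O(h)$, because $\rho_h$ and $q_h$ both satisfy (3.1). Hence $\varepsilon_h^2\le C(\|z_h\|_h+h)$.

**(a) ⇒ (d).** Take $\mu_h=F_h^{-T}(w_hA^*\psi)$, which is bounded by (H3).

**(d) ⇒ (a).** Let $\eta_h\to0$ be the sum of the two norms in (d). Let $\|v\|_h=1$, $\zeta=I_hS_hv$, and $\ell=Lh$ with $L\ge1$. Put $\zeta_1=(\mathrm{Id}-\ell^2\Delta)^{-1}\zeta$, with Dirichlet conditions. The spectral theorem, elliptic regularity and (2.5) give
$$\|\zeta_1\|_2\le C,\qquad\|\zeta_1\|_3\le C/\ell,\qquad\|\zeta-\zeta_1\|+\|\zeta-\zeta_1\|_h\le C\ell^2.$$
Using $R_hv=F_h\zeta$, then (A.1), and then (3.1), we obtain
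$$\begin{aligned}(q_h\psi,v)_h&=(\mu_h,F_h\zeta)_h+O(\eta_h)=(\mu_h,F_h\zeta_1)_h+O(L^2\eta_h)\\&=(q_h\psi,P_hA\zeta_1)_h+O(L^2\eta_h+L^{-1})=(\psi,A\zeta_1)+O(L^2\eta_h+L^{-1}).\end{aligned}$$
Moreover, $(\psi,A\zeta_1)=(A^*\psi,\zeta_1)=(\psi,T_hv)+O(\ell^2)$. By (C.4),
$$\varepsilon_h\le C(L^2\eta_h+L^{-1}+L^2h^2+h).$$
Let $h\to0$ and then $L\to\infty$.

**The case $R_h=\mathrm{Id}$.** Since $h^2F_h^T$ is bounded, (d) is equivalent to $\|h^2F_h^T(q_h\psi)\|_h\to0$. By locality, $h^2F_h^T(q_h\psi)=\psi\,h^2F_h^Tq_h+O(h)$. The function $h^2F_h^Tq_h$ is bounded pointwise, so thin boundary strips contribute little to its norm and the factor $\psi$ can be dropped. This completes the proof of Theorem 3.2. ∎

**Proof of Theorem 3.4.** By (3.1) for $q_h$ and $\rho_h$, and by density,
$$\big((\rho_h-q_h)^2/q_h,\psi^2\varphi\big)_h\to\int(\theta-1)\psi^2\varphi,\qquad\varphi\in C(\overline\Omega).$$
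This proves the assertions about $\theta$.

The controls $u_h$ are bounded in $\|\cdot\|_h$, so along a subsequence $I_hz_h$ converges uniformly to some $\zeta\in V$. Let $p\in H^4\cap H_0^1$ solve $A^*p=g-\zeta$. By (3.2) and Theorem 3.1, $\|\alpha q_hu_h-\rho_hp\|_h\to0$. For smooth $\varphi\in V$, the function $p\varphi/\psi^2$ is continuous on $\overline\Omega$, and
$$(A^*\varphi,\zeta)=\lim(\rho_h\varphi,u_h+f)_h=(\varphi,\theta p/\alpha+f).$$
Hence $A\zeta=\theta p/\alpha+f$. Together with the equation for $p$, this is the optimality system of the stated strictly convex problem. Its solution is unique, so the whole family converges. ∎

## Appendix E. Proof of Theorem 4.1: the order $k$ of (DO-Reg)

Put $\mathcal L=h^{-k}(T_hP_h-\mathrm{Id})$, and recall that $n=2k+2$. We construct a form (4.1) such that, for $p,W\in C^\infty(\overline\Omega)$,
$$|(p,\mathcal LW)-D_h(p,W)|\le C\|p\|_{n-1}\|W\|,\qquad|D_h(p,W)|\le C\|p\|\,\|W\|_{n-1}.\tag{E.1}$$
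The first bound says that $D_h$ captures the adjoint error. The second allows us to symmetrize $D_h$ without creating a new error.

**Step 1: expansion.** For an integer $s$, let $\widetilde H^s$ be the space of elements of $H^s(\mathbb R^d)$ supported in $\overline\Omega$. It is the dual of $H^{-s}(\Omega)$, and it equals $H_0^s(\Omega)$ for $s\ge0$. By Lemma 2.1, the functionals
$$\langle\chi_\beta,v\rangle=\frac1{\beta!}\int_\Omega(\operatorname{ad}^\beta\mathcal L)v,\qquad|\beta|<k,$$
are bounded in $\widetilde H^{|\beta|-k}$, and $\|\operatorname{ad}^\beta\mathcal L\|\le C$ for $|\beta|=k$. Integrating (C.1) with $m=k$ gives
$$(p,\mathcal LW)=\sum_{|\beta|<k}\langle\chi_\beta,W\partial^\beta p\rangle+O(\|p\|_{k+2}\|W\|).\tag{E.2}$$

**Step 2: splitting.** Fix $\phi_0\in C_c^\infty(\Omega)$ with integral $1$. For every integer $t$, the Poincaré and Nečas inequalities [22] give
$$\|v\|_t\le C\big(\|\nabla v\|_{t-1}+|\langle v,\phi_0\rangle|\big).$$
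By the Hahn–Banach theorem, every $\chi\in\widetilde H^s$ can therefore be written as
$$\chi=c_0\phi_0+\sum_i\partial_i\chi^{(i)},\qquad|c_0|+\sum_i\|\chi^{(i)}\|_{\widetilde H^{s+1}}\le C\|\chi\|_{\widetilde H^s}.\tag{E.3}$$

Call $\langle\chi,\partial^\beta p\,\partial^\gamma W\rangle$ a term of *type* $(|\beta|,|\gamma|)$ if $\chi$ is bounded in $\widetilde H^{|\beta|+|\gamma|-k}$ uniformly in $h$. The terms in (E.2) have types $(i,0)$ with $i<k$.

Apply (E.3) to a term of type $(i,j)$ with $i,j<k$. The part containing $\phi_0$ is $O(\|p\|_{n-1}\|W\|)$, after integration by parts. By the product rule, the rest is a sum of terms of types $(i+1,j)$ and $(i,j+1)$. After at most $2k-1$ rounds, only the following two kinds of terms remain.

- *Type $(k,j)$ with $j<k$.* Here $\chi\in H_0^j$, so all derivatives can be moved off $W$ without boundary terms. The term is at most $C\|p\|_{C^{2k-1}}\|W\|\le C\|p\|_{n-1}\|W\|$.
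- *Type $(i,k)$ with $i<k$.* Here $\chi\in H_0^i$, and in the same way the term is at most $C\|p\|\,\|W\|_{n-1}$.

Let $D_h$ be the sum of the terms of the second kind. It has the form (4.1), satisfies (E.1), and does not depend on the data.

**Step 3: positivity.** For grid functions $u,v$, put $U=E_hu$ and $W=E_hv$. The symmetric bilinear form of the control cost is
$$M_h(u,v)=(U,W)+h^kD_h(U,W)+h^kD_h(W,U)+h^{2k}(U,W)_{H^n}.$$
Let $\|v\|_*^2=\|W\|^2+h^{2k}\|W\|_n^2$. By (E.1) and interpolation,
$$h^k|D_h(W,W)|\le Ch^k\|W\|^{1+1/n}\|W\|_n^{1-1/n}\le Ch^{k/n}\|v\|_*^2.$$
So $M_h(v,v)\ge\frac12\|v\|_*^2$ for small $h$. Since $W$ interpolates $v$, (2.5) gives
$$\|v-P_hW\|_h\le Ch^n\|W\|_n\le Ch^k\|v\|_*,\qquad\|v\|_h\le C\|v\|_*.\tag{E.4}$$
For smooth $u$ we have $\|U-u\|\le Ch^n$ and $\|U\|_n\le C$. Hence $M_h(u,u)=\|u\|^2+O(h^k)$, and assertion 1 is proved.

**Step 4: adjoint consistency.** Let $u$ be smooth. The same two bounds on $U$, together with (E.1), show that each of
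$$(U-u,W),\qquad h^kD_h(U-u,W),\qquad h^kD_h(W,U),\qquad h^{2k}(U,W)_{H^n}$$
is $O(h^k\|v\|_*)$. Therefore
$$\begin{aligned}M_h(u,v)&=(u,W)+h^kD_h(u,W)+O(h^k\|v\|_*)\\&=(u,T_hP_hW)+O(h^k\|v\|_*)=(u,T_hv)+O(h^k\|v\|_*),\end{aligned}\tag{E.5}$$
where the last two steps use (E.1) and (E.4).

**Step 5: the error.** Without inequality constraints, the optimal control $u$ is smooth by elliptic regularity. It vanishes on $\partial\Omega$ and satisfies $\alpha A^*u=g-z$. Let $\hat\jmath_h$ be the reduced objective of (DO-Reg). By (2.7), Green's formula and (E.5),
$$\begin{aligned}\hat\jmath_h'(u)v&=(I_hS_h(u+f)-g,\ I_hS_hv)+\alpha M_h(u,v)\\&=-\alpha(u,T_hv)+\alpha M_h(u,v)+O(h^k\|v\|_h)=O(h^k\|v\|_*).\end{aligned}$$
For $e=u_h-u$, optimality of $u_h$ gives
$$\tfrac\alpha2\|e\|_*^2\le\alpha M_h(e,e)\le-\hat\jmath_h'(u)e\le Ch^k\|e\|_*.$$
By (E.4), $\|e\|_h\le Ch^k$. The state estimate follows from (2.7). ∎
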